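\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Splitting Schemes for Discrete Diffusion Systems with Arbitrary Zeroth-Order Coupling\\
{\small Convergence Rates that Depend Only on Stability and the Number of Fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequential solvers reduce a coupled system to scalar sub-problems, and they tend to slow down or diverge as the coupling grows. We show that the size of a zeroth-order coupling need not affect the convergence rate. We consider $N$ discretised fields whose differential part is bounded by one scalar diffusion matrix $K$ of two-point type, and which are coupled by an arbitrary real $N\times N$ matrix in each cell. No symmetry, sign, regularity or smallness is required of these matrices. We construct a splitting scheme with $4N^2$ scalar solves per sweep, each involving $K$ plus a non-negative diagonal relaxation. Its condition number is at most $(2N)^{CN}(1+\Lambda)$, where $C$ is an absolute constant and $\Lambda$ is the stability constant of the monolithic problem in the energy norm of $K$. The relaxation is computed once, by $O(N^3\log(2+\gamma))$ exact scalar solves, where $\gamma$ is the coupling strength. In particular, for proportional diffusivities and any coupling with non-negative symmetric part, including skew couplings that change sign, the rate is bounded in terms of $N$ alone. Cross-diffusion and non-proportional diffusivities are allowed, but they enter $\Lambda$. We also show that no fixed-stencil rule for a cellwise relaxation yields uniformly stable norms, even for two fields.
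\end{abstract}

\begin{keyword}
splitting schemes, approximate Schur complement, operator preconditioning, non-symmetric coupling, indefinite coupling, sequential solvers
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Many multi-physics models consist of several diffusing fields that interact at each point through exchange, reaction or rotation. A monolithic solver for such a model needs a preconditioner designed for that interaction. A sequential solver needs only a routine for scalar diffusion equations, but it must recover the coupling by iteration. We ask how much this iteration has to cost.

Nuca, Storvik, Radu and Icardi \cite{nuca} studied relaxed block iterations for two fields, generalising the fixed-stress splitting of poroelasticity \cite{mikelic}. They interpreted the relaxation as an approximate Schur complement, and proposed to compute it by replacing a block with its diagonal (Partial Jacobi). Their theory gives convergence for coercive systems under suitable relaxation, but the guaranteed contraction factor tends to one as the coupling grows. In their dual-porosity tests, the benefit of Partial Jacobi fades under mesh refinement. They left for future work a theory that exploits the Schur structure, and pointed to $N\times N$ systems as an extension.

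The coupling-independent results known to us rely on a sign condition or on constant coefficients. For multiple-network flow with constant coefficients, Piersanti et al.\ \cite{piersanti} separate the fields by a congruence. Symmetric positive semidefinite couplings can be treated monolithically by multigrid methods \cite{budisa}, or by solvers for block diagonally dominant matrices \cite{kyng}. Complex symmetric systems with definite real part and semidefinite imaginary part reduce to real solves at a uniform rate \cite{bai}. When one part is indefinite, the bounds of \cite{axelsson} deteriorate if its positive and negative pieces are both large. The splitting of \cite{vettenburg} converges for general accretive systems, at a rate that depends on the size of the variable part. Operator preconditioning \cite{mardal,zulehner} is not restricted to such classes, but it requires robust norms to be found, and then inverted, for each problem.

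In this work we find such norms for every zeroth-order coupling, and invert them by scalar solves. The system has the form $\cA=\cD+R$. The differential part $\cD$ is bounded by a scalar two-point diffusion matrix $K$, and $R$ is an arbitrary $N\times N$ matrix in each cell. Let $\Lambda$ be the norm of $\cA^{-1}$ from the discrete $H^{-1}$ to the discrete $H^1$ defined by $K$. Theorem~\ref{thm:main} gives a decoupled preconditioner with condition number at most $(2N)^{CN}(1+\Lambda)$. Consequently, for fixed $N$, the system is solved to accuracy $\varepsilon$ with
\[
O\big(\log(2+\gamma)+(1+\Lambda)\log(2/\varepsilon)\big)
\]
scalar solves, set-up included, where $\gamma$ is the size of $R$ relative to $K$. If a family of such problems is uniformly stable in \emph{any} pair of norms that dominate the energy norm of $K$, then $\Lambda$ is bounded and the scheme converges uniformly. To our knowledge, this was not known even for the two-field operator $K+i\beta(x)$ with $\beta$ of variable sign.

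Without a sign condition there is no energy norm in which to analyse the splitting. Moreover, couplings in different cells can cancel, so that the pointwise absolute value of $R$ gives the wrong norm. We first measure what remains of each scalar entry after cancellation. We then remove one strongly coupled direction in every cell, and repeat. The first step is inspired by the representation of signed potentials as divergences due to Maz'ya and Verbitsky \cite{mazya,jaye}. The use of a linear solve to reveal an effective potential recalls the landscape function \cite{filoche}. The outcome is an absolute value preconditioner in the spirit of \cite{vecharynski}, written as an additive subspace correction \cite{xu}. The last step of the proof is a duality argument of the kind used in \cite{schatz}.

Section~\ref{sec:model} describes the models and the assumptions. Section~\ref{sec:scheme} states the scheme and the main theorem. The relaxation is constructed in Section~\ref{sec:schur} and analysed in Section~\ref{sec:conv}. Section~\ref{sec:test} shows on a test problem that norms computed by a fixed-stencil rule cannot be uniformly stable.

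\section{Model problems}\label{sec:model}

\subsection{Multi-porosity flow and reacting species}\label{sec:multi}

Consider, with homogeneous Dirichlet conditions, the equations
\begin{equation}\label{eq:pde}
-\nabla\cdot(m_i\nabla u_i)+\sum_{j=1}^N R_{ij}(x)u_j=f_i,\qquad i=1,\dots,N.
\end{equation}
The dual-porosity model of \cite{nuca} has $R=\beta\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ with $\beta\ge0$. A Newton step for a reaction--diffusion system has the same form. There $R$ is a Jacobian, which need not be symmetric or definite.

\subsection{Skew couplings of variable sign}\label{sec:skew}

The real and imaginary parts of $-\nabla\cdot(m\nabla u)+i\beta(x)u=f$ satisfy \eqref{eq:pde} with a skew matrix $R$. An implicit time step for the Bloch--Torrey equations gives three fields with $RU=b(x)\times U+\diag(c_1,c_2,c_3)U$ and $c_i\ge0$. In both cases the coupling may be far larger than its symmetric part, and its sign or axis may change from cell to cell.

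\subsection{General form and well-posedness conditions}

Let $\Omega$ be a finite set of cells, and let an extra vertex $\partial$ represent the Dirichlet boundary. All scalar, vector and matrix fields on $\Omega$ are extended by zero to $\partial$. Given transmissibilities $w_{xy}=w_{yx}\ge0$, set
\begin{equation}\label{eq:K}
(Ku)_x=\sum_{y\in\Omega\cup\{\partial\}}w_{xy}(u_x-u_y),\qquad x\in\Omega .
\end{equation}
We assume only that $K$ is positive definite. This includes two-point finite volumes in any dimension, with any coefficient contrast. The matrix $K$ acts on vector and matrix fields entry by entry, and products of fields are taken cell by cell.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean product over cells and components, $|\cdot|$ for the Euclidean or Frobenius norm in one cell, and $\|Z\|_\infty=\max_x|Z_x|$. If $Q$ is a non-negative scalar field, or a field of symmetric positive semidefinite matrices, we put
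\[
\|U\|_{1,Q}^2=\langle (K+Q)U,U\rangle,\qquad \|f\|_{-1,Q}^2=\langle (K+Q)^{-1}f,f\rangle ,
\]
and omit $Q$ when it is zero. For a symmetric positive definite operator $B$, we put $\|f\|_B^2=\langle Bf,f\rangle$.

The coupled problem is
\begin{equation}\label{eq:system}
\cA U=(\cD+R)U=f,\qquad U:\Omega\to\mathbb R^N,
\end{equation}
where $R_x\in\mathbb R^{N\times N}$ is arbitrary and $\cD$ is a linear operator. We assume that, for all $U$,
\begin{equation}\label{eq:ass}
\|\cD U\|_{-1}\le\|U\|_1,\qquad \|U\|_1\le\Lambda\|\cA U\|_{-1}.
\end{equation}
The first condition fixes the scaling of $K$. The second says that the monolithic problem is well posed, with stability constant $\Lambda$. By duality, both conditions hold for the transposed operators as well. The coupling strength is any known number $\gamma$ such that
\begin{equation}\label{eq:gamma}
\sum_x|R_x|\phi_x^2\le\gamma\|\phi\|_1^2\qquad\text{for all scalar }\phi,
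\end{equation}
for instance $\gamma=\|R\|_\infty/\lambda_{\min}(K)$.

To place \eqref{eq:pde} in this setting, suppose that $\mu_i m/\kappa\le m_i\le\mu_i m$ for a function $m>0$ and constants $\mu_i>0$. Let $K$ and $K_i$ be the two-point matrices of $m$ and $m_i$, with harmonic averaging. A symmetric rescaling of unknowns and equations by $\sqrt{\mu_i}$ gives $\cD=\diag(K_i/\mu_i)$. If $R+R^\top\ge0$ in every cell, then $\langle\cA U,U\rangle\ge\|U\|_1^2/\kappa$, so \eqref{eq:ass} holds with $\Lambda=\kappa$. The models of Section~\ref{sec:skew}, with a common diffusivity, therefore have $\Lambda=1$, whatever $m$, $\beta$ and $b$ may be. Coercivity is only one way to verify \eqref{eq:ass}, and it is not used in our proofs. Advection and cross-diffusion, including the Quad-Laplacian of \cite{nuca}, may be put in $\cD$. Their size then enters $\Lambda$.

\section{A block-iterative method with scalar solves}\label{sec:scheme}

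By a \emph{scalar solve} we mean the exact solution of a system whose matrix is $K+\rho$, with $\rho\ge0$ diagonal, or a principal submatrix of $K$. The second kind prescribes Dirichlet values in some cells, and is used only in the set-up.

The scheme uses scalar relaxations $\rho_k\ge0$ and fields of orthogonal projections $P^r_k,P^l_k$ of $\mathbb R^N$, for $k=1,\dots,2N$. The last projections are $P^r_{2N}=P^l_{2N}=I$. Define the symmetric positive definite operators
\begin{equation}\label{eq:B}
B_r=\sum_{k=1}^{2N}P^r_k(K+\rho_k)^{-1}P^r_k,\qquad
B_l=\sum_{k=1}^{2N}P^l_k(K+\rho_k)^{-1}P^l_k .
\end{equation}
One sweep is
\begin{equation}\label{eq:sweep}
U^{m+1}=U^m+\omega B_r\cA^\top B_l(f-\cA U^m).
\end{equation}
It consists of two groups of $2N^2$ independent scalar solves. The coupled operator appears only in matrix--vector products.

\subsection{Convergence properties}

Throughout, $C$ denotes an absolute constant, which may change from line to line.

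\begin{theorem}\label{thm:main}
Let $K$ be a positive definite matrix of the form \eqref{eq:K}, and let $R$ be any field of real $N\times N$ matrices. The algorithm of Section~\ref{sec:schur} computes $\rho_k,P_k^r,P_k^l$ from $K$, $R$ and $\gamma$. It uses $O(N^3\log(2+\gamma))$ scalar solves, together with operations on matrices of order $2N$ in each cell and on each edge. With $C_N=(2N)^{CN}$, every system \eqref{eq:system} that satisfies \eqref{eq:ass} obeys
\begin{equation}\label{eq:main}
\frac{1}{C_N(1+\Lambda)}\|U\|_{B_r^{-1}}\le\|\cA U\|_{B_l}\le C_N\|U\|_{B_r^{-1}}\qquad\text{for all }U .
\end{equation}
Moreover, $\|U\|_1\le C_N\|U\|_{B_r^{-1}}$ and $\|f\|_{B_l}\le C_N\|f\|_{-1}$.
\end{theorem}

The proof is given in Section~\ref{sec:conv}.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}, the iteration \eqref{eq:sweep} with $\omega=C_N^{-2}$ contracts the error in the norm $\|\cdot\|_{B_r^{-1}}$ by a factor of at most $1-C_N^{-4}(1+\Lambda)^{-2}$. With conjugate gradient acceleration and $U^0=0$, one has $\|U-U^m\|_1\le\varepsilon(1+\Lambda)\|f\|_{-1}$ whenever
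\[
m\ge\tfrac12C_N^2(1+\Lambda)\log(2C_N^3/\varepsilon).
\]
\end{corollary}

\begin{proof}
The operator $B_r\cA^\top B_l\cA$ is self-adjoint in the product defined by $B_r^{-1}$. By \eqref{eq:main}, its spectrum lies in $[C_N^{-2}(1+\Lambda)^{-2},C_N^2]$, which gives the first claim. Put $s=C_N^2(1+\Lambda)$, and apply conjugate gradients to $\cA^\top B_l\cA U=\cA^\top B_lf$ with preconditioner $B_r$. The classical estimate reads
\[
\|f-\cA U^m\|_{B_l}\le2\Big(\frac{s-1}{s+1}\Big)^m\|f\|_{B_l}\le2e^{-2m/s}\|f\|_{B_l}.
\]
Theorem~\ref{thm:main} turns this into $\|U-U^m\|_1\le2C_N^3(1+\Lambda)e^{-2m/s}\|f\|_{-1}$.
\end{proof}

\begin{remark}\label{rem:opt}
No choice of stronger norms gives a smaller stability constant than the best $\Lambda$. Indeed, let $X_r,X_l\ge K$ be any symmetric operators, sparse or not, such that $\|U\|_{X_r}\le\Lambda'\|\cA U\|_{X_l^{-1}}$ for all $U$. Then \eqref{eq:ass} holds with $\Lambda=\Lambda'$. Thus the scheme is robust whenever robust norms of this kind exist. Neither these norms nor $\Lambda$ need to be known in order to run it.
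\end{remark}

\begin{remark}
In the sweeps, each $(K+\rho_k)^{-1}$ may be replaced by a spectrally equivalent symmetric operator, such as a multigrid cycle. This changes $B_r$ and $B_l$ only by the equivalence constants.
\end{remark}

\section{Approximate Schur-based relaxation}\label{sec:schur}

\subsection{Cellwise approximation of Schur operators}

For a matrix field $Z$ and a scalar field $\rho\ge0$, define
\begin{align}
\Gamma(Z)_x&=\frac12\sum_y w_{xy}|Z_x-Z_y|^2,\label{eq:Gamma}\\
H[Z,\rho]_x&=\rho_xZ_x^\top Z_x+\frac12\sum_yw_{xy}(Z_x-Z_y)^\top(Z_x-Z_y),\label{eq:H}
\end{align}
where $y$ ranges over $\Omega\cup\{\partial\}$. Then $H[Z,\rho]\ge0$ and $\tr H[Z,\rho]=\rho|Z|^2+\Gamma(Z)$.

Eliminating a block $K+\rho$ produces Schur operators of the form $R^\top(K+\rho)^{-1}R$. Partial Jacobi replaces $K+\rho$ by its diagonal. We use instead $H[Z,\rho]$ with $Z=(K+\rho)^{-1}R$, where the inverse is applied to each entry of $R$. This is also one matrix per cell. For a suitable $\rho$, its error is controlled by the diffusion energy alone; see \eqref{eq:schur} below.

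\subsection{Relaxation for one scalar entry}\label{sec:alg1}

Let $\beta$ be a real scalar field with $\langle|\beta|\phi,\phi\rangle\le\gamma\|\phi\|_1^2$ for all $\phi$. We split $\beta$ into an oscillating part $Kz$, with $|z|\le1$, and a remainder bounded by $\nu$. Start from $\nu=|\beta|$, and repeat the following round $\lceil\log_2(2+\gamma)\rceil$ times.
\begin{enumerate}[(i)]
\item Solve $(K+\nu)\zeta_0=\beta$.
\item For $i=0,1,2$, put $\theta_i=(2/3)^i$. Let $h_i$ equal $1$ where $\zeta_i\ge\theta_i$, equal $-1$ where $\zeta_i\le-\theta_i$, and satisfy $Kh_i=0$ in the other cells. Set $\zeta_{i+1}=\zeta_i-\theta_ih_i$.
\item Set $z=\zeta_3$, and replace $\nu$ by $\frac12\nu+\frac12\nu\zeta_0^2+\sum_{i=0}^2|Kh_i|$.
\end{enumerate}
The output is $\sigma(\beta)=\nu+\Gamma(z)$. Each round takes four scalar solves. Step (ii) imitates the usual proof of Tietze's extension theorem, and prevents $\|z\|_\infty$ from growing with the number of rounds.

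\subsection{Relaxation for a symmetric coupling}\label{sec:alg2}

Let $R$ be a field of symmetric, possibly indefinite, $n\times n$ matrices. Set $P_n=I$ on $\Omega$ and $Q_{n+1}=0$. For $k=n,\dots,1$, write $P=P_k$ and $S=Q_{k+1}$, and compute
\begin{align}
\widehat R&=PRP, & \rho_k&=\tr(PSP)+\Gamma(P)+\sum_{i,j}\sigma(\widehat R_{ij}),\label{eq:rho}\\
Z&=(K+\rho_k)^{-1}\widehat R, & Q_k&=P\big(S+H[P,0]+H[Z,\rho_k]\big)P,\label{eq:Q}\\
\tau&=\tr Q_k, & \Psi&=(K+\tau)^{-1}(\tau P-Q_k).\label{eq:Psi}
\end{align}
Put $T_k=P\Psi P$. In each cell, let $P_{k-1}$ be the orthogonal projection onto the span of the eigenvectors of $T_k$ with eigenvalue greater than $1-1/n$.

The relaxation $\rho_k$ measures the strongest coupling that is still present, and $Q_k$ records the directions in which it acts. The projection $P_{k-1}$ retains the directions that are weakly coupled at this scale.

\subsection{Relaxation for a general coupling}\label{sec:alg3}

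For a general $R$, apply Section~\ref{sec:alg2} with $n=2N$ to the symmetric field
\[
\begin{bmatrix}0&R^\top\\R&0\end{bmatrix}.
\]
Suppose that $P$ and $S$ are block diagonal, as they are at the start. Then $\widehat R$ and $Z$ have zero diagonal blocks, so $Q_k$, $\Psi$, $T_k$ and $P_{k-1}$ are block diagonal. Hence $P_k=\diag(P_k^r,P_k^l)$ for all $k$, and this defines \eqref{eq:B}.

At every level, the entries of $\widehat R_x$ are bounded by $|R_x|$. The same $\gamma$ therefore serves in all calls of Section~\ref{sec:alg1}. There are $n$ levels and $n^2$ entries, which gives the set-up cost stated in Theorem~\ref{thm:main}.

\section{Convergence analysis}\label{sec:conv}

We use the discrete maximum principle. For $\rho\ge0$, the matrix $(K+\rho)^{-1}$ has non-negative entries, and $(K+\rho)^{-1}\rho\le1$. Similarly, the functions $h_i$ of Section~\ref{sec:alg1} satisfy $|h_i|\le1$.

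Orient each edge $e=\{x,y\}$ of $\Omega\cup\{\partial\}$, and put $\delta u=u_x-u_y$ and $\bar u=(u_x+u_y)/2$. Then
\[
\langle Ku,v\rangle=\sum_ew_e\,\delta u\,\delta v,\qquad \delta(uv)=\bar u\,\delta v+\delta u\,\bar v ,
\]
and
\begin{equation}\label{eq:edge}
\sum_ew_e|\delta Z|^2|\bar U|^2\le\sum_ew_e|\delta Z|^2\,\overline{|U|^2}=\langle\Gamma(Z)U,U\rangle .
\end{equation}
Let $[Z]_\rho$ be the smallest $L$ such that
\[
\|Z\|_\infty\le L,\qquad\langle\Gamma(Z)\phi,\phi\rangle\le L^2\|\phi\|_{1,\rho}^2\quad\text{for all scalar }\phi .
\]
The second inequality extends to vector fields by summing over components. The quantity $[\cdot]_\rho$ is a norm, and $[Z]_\rho\le n\max_{i,j}[Z_{ij}]_\rho$ for $n\times n$ matrix fields.

The first lemma collects standard estimates of Caccioppoli type.

\begin{lemma}\label{lem:cacc}
Let $u,v,\phi$ be scalar fields, and put $G(u)=\langle\Gamma(u)\phi,\phi\rangle^{1/2}$. Then
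\begin{enumerate}[(a)]
\item $|\langle Ku,v\phi^2\rangle|\le G(u)\big(G(v)+2\|v\|_\infty\|\phi\|_1\big)$;
\item $G(u)^2\le2\langle Ku,u\phi^2\rangle+4\|u\|_\infty^2\|\phi\|_1^2$;
\item if $|g|\le\rho$, then $d=(K+\rho)^{-1}g$ satisfies $\|d\|_\infty\le1$ and $[d]_\rho\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product rule gives
\[
\langle Ku,v\phi^2\rangle=\sum_ew_e\,\delta u\,\delta v\,\overline{\phi^2}+2\sum_ew_e\,\bar v\,\delta u\,\bar\phi\,\delta\phi .
\]
By \eqref{eq:edge}, the first term is at most $G(u)G(v)$ in modulus, and it equals $G(u)^2$ if $v=u$. The second is at most $2\|v\|_\infty G(u)\|\phi\|_1$ in modulus. This gives (a), and Young's inequality gives (b). In (c), the maximum principle gives $|d|\le1$. Since $d\,Kd=gd-\rho d^2\le\rho/4$, part (b) yields $G(d)^2\le4\|\phi\|_{1,\rho}^2$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $Z$ be a matrix field, $\rho\ge0$ and $F=(K+\rho)Z$. For every vector field $U$,
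\begin{enumerate}[(a)]
\item $\|ZU\|_{1,\rho}\le\|Z\|_\infty\|U\|_{1,\rho}+\langle\Gamma(Z)U,U\rangle^{1/2}\le2[Z]_\rho\|U\|_{1,\rho}$;
\item $\big|\langle H[Z,\rho]U,U\rangle^{1/2}-\|ZU\|_{1,\rho}\big|\le2\|Z\|_\infty\|U\|_1$;
\item $\|(K+\rho)(ZU)-FU\|_{-1,\rho}\le2[Z]_\rho\|U\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{align*}
\|ZU\|_{1,\rho}^2&=\sum_x\rho_x|Z_xU_x|^2+\sum_ew_e|\delta Z\,\bar U+\bar Z\,\delta U|^2,\\
\langle H[Z,\rho]U,U\rangle&=\sum_x\rho_x|Z_xU_x|^2+\sum_ew_e\Big(|\delta Z\,\bar U|^2+\big|\tfrac12\delta Z\,\delta U\big|^2\Big).
\end{align*}
Parts (a) and (b) follow from the triangle inequality, \eqref{eq:edge}, and the bounds $|\bar Z|\le\|Z\|_\infty$ and $|\frac12\delta Z|\le\|Z\|_\infty$. For (c), the product rule gives, for any $V$,
\begin{align*}
\langle K(ZU),V\rangle&=\sum_ew_e\,\delta V^\top\big(\delta Z\,\bar U+\bar Z\,\delta U\big),\\
\langle(KZ)U,V\rangle&=\sum_{i,j}\langle KZ_{ij},V_iU_j\rangle=\sum_ew_e\big(\delta V^\top\delta Z\,\bar U+\bar V^\top\delta Z\,\delta U\big).
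\end{align*}
The terms containing $\rho$ cancel. What remains is $\sum_ew_e(\delta V^\top\bar Z-\bar V^\top\delta Z)\,\delta U$, which is at most $2[Z]_\rho\|V\|_{1,\rho}\|U\|_1$ in modulus.
\end{proof}

The right-hand sides of (b) and (c) contain $\|U\|_1$, and not the larger norm $\|U\|_{1,\rho}$. This is the reason why the strength of the coupling drops out of the estimates.

\subsection{The scalar relaxation}

The next lemma says that $\sigma(\beta)$ is large enough to control $\beta$, and that it does not overestimate $\beta$ when cancellation occurs.

\begin{lemma}\label{lem:scalar}
Let $\sigma=\sigma(\beta)$ be the output of Section~\ref{sec:alg1}, and let $\rho\ge\sigma$. Then
\begin{enumerate}[(a)]
\item $[(K+\rho)^{-1}\beta]_\rho\le5$;
\item $\langle\sigma\phi,\phi\rangle\le C\big(\|\phi\|_1^2+\|\beta\phi\|_{-1,\rho}^2+\|\beta\phi\|_{-1,\rho}\|\phi\|_{1,\rho}\big)$ for all scalar $\phi$.
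\end{enumerate}
\end{lemma}

\begin{proof}
We first show that each round preserves the property
\begin{equation}\label{eq:inv}
|z|\le1,\qquad|\beta-Kz|\le\nu ,
\end{equation}
which holds initially with $z=0$. If it holds before a round, then $(K+\nu)(\zeta_0-z)=\beta-Kz-\nu z$ is bounded by $2\nu$, so $|\zeta_0|\le3$. If $|\zeta_i|\le3\theta_i$, then $|\zeta_i-\theta_ih_i|\le2\theta_i$ in each of the three sets that define $h_i$. Hence $|\zeta_i|\le3(2/3)^i$ for $i\le3$, and $|\zeta_3|\le8/9$. Finally,
\[
|\beta-K\zeta_3|=\Big|\nu\zeta_0+\sum_i\theta_iKh_i\Big|\le\tfrac12\nu+\tfrac12\nu\zeta_0^2+\sum_i|Kh_i| ,
\]
which restores \eqref{eq:inv}.

For (a), take the final $z$. Since $\Gamma(z)\le\rho$, we have $[z]_\rho\le1$. Moreover,
\[
(K+\rho)^{-1}\beta-z=(K+\rho)^{-1}(\beta-Kz-\rho z),\qquad|\beta-Kz-\rho z|\le2\rho .
\]
Lemma~\ref{lem:cacc}(c) bounds the norm $[\cdot]_\rho$ of this difference by $4$.

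For (b), fix $\phi$, let $G$ be as in Lemma~\ref{lem:cacc}, and let $\mathcal N$ denote the bracket in (b). Consider any round. Test $(K+\nu)\zeta_0=\beta$ with $\zeta_0\phi^2$, and use Lemmas~\ref{lem:cacc}(b) and \ref{lem:mult}(a). This gives
\begin{align*}
\tfrac12G(\zeta_0)^2+\langle\nu\zeta_0^2\phi,\phi\rangle&\le\langle\beta\phi,\zeta_0\phi\rangle+18\|\phi\|_1^2\\
&\le\|\beta\phi\|_{-1,\rho}\big(3\|\phi\|_{1,\rho}+G(\zeta_0)\big)+18\|\phi\|_1^2 .
\end{align*}
By Young's inequality, $G(\zeta_0)^2+\langle\nu\zeta_0^2\phi,\phi\rangle\le C\mathcal N$.

Next, $|h_i|\le1$ implies that $Kh_i\ge0$ where $\zeta_i\ge\theta_i$, and $Kh_i\le0$ where $\zeta_i\le-\theta_i$. Elsewhere $Kh_i=0$. Therefore
\[
|Kh_i|=h_iKh_i\le\theta_i^{-1}\zeta_iKh_i .
\]
With $b_i=\langle|Kh_i|\phi,\phi\rangle$, parts (b) and (a) of Lemma~\ref{lem:cacc} give
\[
G(h_i)^2\le2b_i+4\|\phi\|_1^2,\qquad b_i\le\tfrac94G(h_i)\big(G(\zeta_i)+6\|\phi\|_1\big).
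\]
It follows that $b_i+G(h_i)^2\le C(G(\zeta_i)^2+\|\phi\|_1^2)$. Also $G(\zeta_{i+1})\le G(\zeta_i)+G(h_i)$. Applying these bounds for $i=0,1,2$, we find that the round ends with
\[
G(z)^2\le C\mathcal N,\qquad\langle\nu_{\rm new}\phi,\phi\rangle\le\tfrac12\langle\nu_{\rm old}\phi,\phi\rangle+C\mathcal N .
\]
After $m$ rounds, $\langle\nu\phi,\phi\rangle\le2^{-m}\gamma\|\phi\|_1^2+2C\mathcal N$. Since $2^m\ge\gamma$ at the end, (b) follows.
\end{proof}

\subsection{Removing one direction}

From now on, $a\lesssim b$ means $a\le(2n)^Cb$. In the setting of Section~\ref{sec:alg2}, let
\[
\cV_k=\{U:P_kU=U\},\qquad\chi(t)=\min\{1,n(1-t)\}.
\]

\begin{lemma}\label{lem:level}
Let $1\le k\le n$, and suppose that $P_k$ has rank at most $k$ in every cell.
\begin{enumerate}[(a)]
\item For $U\in\cV_k$, we have $\|U\|_{1,Q_{k+1}}\le\|U\|_{1,Q_k}$ and
\[
\|P_kRU\|_{-1,\rho_k}\lesssim\|U\|_{1,Q_k}\lesssim\|U\|_{1,Q_{k+1}}+\|P_kRU\|_{-1,\rho_k}.
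\]
\item For every vector field $V$, we have $\|P_kV\|_{1,Q_k}\lesssim\|V\|_{1,\rho_k}$.
\item The rank of $P_{k-1}$ is at most $k-1$ in every cell, and $\cV_{k-1}\subset\cV_k$.
\item For $U\in\cV_k$, the field $Y=\chi(T_k)U$ satisfies $Y\in\cV_k$, $U-Y\in\cV_{k-1}$ and $\|Y\|_{1,\rho_k}\lesssim\|U\|_{1,Q_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$ and use the notation of \eqref{eq:rho}--\eqref{eq:Psi}. Lemma~\ref{lem:scalar}(a) gives $[Z]_\rho\le5n$. Since $\Gamma(P)\le\rho$, we also have $[P]_\rho\le\sqrt n$.

(a) Let $U\in\cV$, so that $\widehat RU=PRU$. Parts (b) and (c) of Lemma~\ref{lem:mult} give
\begin{equation}\label{eq:schur}
\Big|\langle H[Z,\rho]U,U\rangle^{1/2}-\|\widehat RU\|_{-1,\rho}\Big|\le20n\|U\|_1 .
\end{equation}
Since $(P_x-P_y)U_x=(I-P_y)(U_x-U_y)$, we have $\langle H[P,0]U,U\rangle\le\|U\|_1^2$. All claims in (a) now follow from
\[
\|U\|_{1,Q}^2=\|U\|_{1,S}^2+\langle H[P,0]U,U\rangle+\langle H[Z,\rho]U,U\rangle .
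\]

(b) We prove that, for all scalar $\phi$,
\begin{equation}\label{eq:equiv}
\|\phi\|_{1,\tau}\lesssim\|\phi\|_{1,\rho}\lesssim\|\phi\|_{1,\tau}.
\end{equation}
The first bound follows from $[Z]_\rho\le5n$ and
\[
\tau\le\tr(PSP)+\Gamma(P)+\rho|Z|^2+\Gamma(Z).
\]
For the second, put $t_{xy}=\tr(P_xP_y)\in[0,n]$. Then
\[
|\phi_xP_x-\phi_yP_y|^2=t_{xy}(\phi_x-\phi_y)^2+(\tr P_x-t_{xy})\phi_x^2+(\tr P_y-t_{xy})\phi_y^2,
\]
and $\sum_yw_{xy}(\tr P_x-t_{xy})=2\tr(PH[P,0]P)_x\le2\tau_x$. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Summing over the edges, and using $\sum_j(Pe_j)^\top QPe_j=\tau$, we obtain
\begin{equation}\label{eq:test}
\sum_j\|\phi Pe_j\|_{1,Q}^2\le n\|\phi\|_1^2+3\langle\tau\phi,\phi\rangle\lesssim\|\phi\|_{1,\tau}^2 .
\end{equation}
We now bound the three terms of $\rho$ in \eqref{eq:rho}. First, $\tr(PSP)\le\tau$. Second, Lemma~\ref{lem:mult}(b) and \eqref{eq:test} give
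\[
\langle\Gamma(P)\phi,\phi\rangle=\sum_j\langle H[P,0]\phi e_j,\phi e_j\rangle\le\sum_j\big(\|\phi Pe_j\|_1+2\sqrt n\|\phi\|_1\big)^2\lesssim\|\phi\|_{1,\tau}^2 .
\]
Third, part (a) applied to $U=\phi Pe_j$, followed by \eqref{eq:test}, gives
\[
\sum_{i,j}\|\widehat R_{ij}\phi\|_{-1,\rho}^2\lesssim\|\phi\|_{1,\tau}^2 .
\]
Inserting this into Lemma~\ref{lem:scalar}(b) for each entry, and adding the three terms, we arrive at
\[
\|\phi\|_{1,\rho}^2\lesssim\|\phi\|_{1,\tau}^2+\|\phi\|_{1,\tau}\|\phi\|_{1,\rho}.
\]
Young's inequality completes the proof of \eqref{eq:equiv}. Since $Q\le\tau I$, Lemma~\ref{lem:mult}(a) now gives
\[
\|PV\|_{1,Q}\le\|PV\|_{1,\tau}\lesssim\|PV\|_{1,\rho}\lesssim\|V\|_{1,\rho}.
\]

(c) From $Q=PQP\ge0$ and $\tr Q=\tau$, we get
\[
0\le\tau P-Q\le\tau I,\qquad\tr(\tau P-Q)\le(k-1)\tau .
\]
Apply the maximum principle to $\xi^\top\Psi\xi$, for constant vectors $\xi$, and to $\tr\Psi$. It gives $0\le\Psi\le I$ and $\tr\Psi\le k-1$. The same bounds hold for $T=P\Psi P$. If $T_x$ had $k$ eigenvalues greater than $1-1/n$, its trace would exceed $k-k/n\ge k-1$. This proves the rank bound. Eigenvectors of $T_x$ with positive eigenvalue lie in the range of $P_x$, which proves the inclusion.

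(d) The function $1-\chi$ vanishes on $[0,1-1/n]$. Hence $U-Y\in\cV_{k-1}$, and $Y\in\cV$ by (c).

The entries of $\tau P-Q$ are bounded by $\tau$, so Lemma~\ref{lem:cacc}(c) gives $[\Psi]_\tau\le2n$. Since $PU=U$, Lemma~\ref{lem:mult}(c) yields
\[
\|(K+\tau)(U-\Psi U)-(K+Q)U\|_{-1,\tau}\le4n\|U\|_1 .
\]
Furthermore, $\|(K+Q)U\|_{-1,\tau}\le\|(K+Q)U\|_{-1,Q}=\|U\|_{1,Q}$. Thus $\|U-\Psi U\|_{1,\tau}\lesssim\|U\|_{1,Q}$. By \eqref{eq:equiv} and Lemma~\ref{lem:mult}(a), the field $W=(I-T)U=P(U-\Psi U)$ satisfies
\[
\|W\|_{1,\rho}\lesssim\|U\|_{1,Q}.
\]
We have $Y=W+g(T)W$, where $g(t)=\min\{n,(1-t)^{-1}\}-1$. This function vanishes at $0$ and is $n^2$-Lipschitz on $[0,1]$. For symmetric matrices $A,A'$ with spectra in $[0,1]$ and orthonormal eigenpairs $(\lambda_i,\xi_i)$, $(\lambda_j',\xi_j')$, one has
\[
|g(A)-g(A')|^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda_j')\big)^2(\xi_i^\top\xi_j')^2\le n^4|A-A'|^2 .
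\]
Together with $|T_x-T_y|\le2|P_x-P_y|+|\Psi_x-\Psi_y|$ and \eqref{eq:equiv}, this gives
\[
[g(T)]_\rho\le n^2\big(2[P]_\rho+[\Psi]_\rho\big)\lesssim1 .
\]
Lemma~\ref{lem:mult}(a) now gives $\|Y\|_{1,\rho}\lesssim\|W\|_{1,\rho}$, which completes the proof.
\end{proof}

\subsection{Block-symmetric case}

\begin{theorem}\label{thm:sym}
Let $R$ be any field of symmetric $n\times n$ matrices, and let $B=\sum_{k=1}^nP_k(K+\rho_k)^{-1}P_k$ be built as in Section~\ref{sec:alg2}. Then, for all $U$,
\begin{equation}\label{eq:garding}
(2n)^{-C}\big(\|U\|_1+\|RU\|_B\big)\le\|U\|_{B^{-1}}\le(2n)^{Cn}\big(\|U\|_1+\|RU\|_B\big).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:level}(c) and induction, that lemma applies at every level, and $\cV_0=\{0\}$. We have $\|f\|_B^2=\sum_k\|P_kf\|_{-1,\rho_k}^2$, and the additive Schwarz identity
\begin{equation}\label{eq:schwarz}
\|U\|_{B^{-1}}^2=\min\Big\{\sum_k\|V_k\|_{1,\rho_k}^2:\ U=\sum_kP_kV_k\Big\}.
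\end{equation}
Indeed, the Cauchy--Schwarz inequality applied to $\langle B^{-1}U,\sum_kP_kV_k\rangle$ bounds the left side by each sum, and equality holds for $V_k=(K+\rho_k)^{-1}P_kB^{-1}U$.

Let $j\le k$. Then $P_jV\in\cV_j\subset\dots\subset\cV_k$, and parts (a) and (b) of Lemma~\ref{lem:level} give
\[
\|P_kRP_jV\|_{-1,\rho_k}\lesssim\|P_jV\|_{1,Q_k}\le\|P_jV\|_{1,Q_j}\lesssim\|V\|_{1,\rho_j}.
\]
Since $R$ is symmetric, transposition gives the same bound for $j>k$. Thus
\begin{equation}\label{eq:cross}
\|P_kRP_jV\|_{-1,\rho_k}\lesssim\|V\|_{1,\rho_j}\qquad\text{for all }j,k .
\end{equation}
Also $\|P_jV\|_1\lesssim\|V\|_{1,\rho_j}$ by Lemma~\ref{lem:level}(b). Applying these bounds to the minimiser in \eqref{eq:schwarz} proves the first inequality in \eqref{eq:garding}.

For the second, define
\[
U_n=U,\qquad Y_k=\chi(T_k)U_k,\qquad U_{k-1}=U_k-Y_k,\qquad a_k=\|U_k\|_{1,Q_k}.
\]
By Lemma~\ref{lem:level}(d), both $U_k$ and $Y_k$ belong to $\cV_k$. Since $U_0=0$, we have $U=\sum_kP_kY_k$. Parts (b) and (d) of the lemma give
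\[
\|Y_k\|_{1,Q_k}\lesssim\|Y_k\|_{1,\rho_k}\lesssim a_k .
\]
Hence $\|U_k\|_{1,Q_{k+1}}\lesssim a_{k+1}$ for $k<n$, while $\|U_n\|_{1,Q_{n+1}}=\|U\|_1$. From $U_k=U-\sum_{j>k}P_jY_j$ and \eqref{eq:cross}, we get
\[
\|P_kRU_k\|_{-1,\rho_k}\lesssim\|RU\|_B+\sum_{j>k}a_j .
\]
Lemma~\ref{lem:level}(a) therefore yields the recursion
\[
a_k\lesssim\|U\|_1+\|RU\|_B+\sum_{j>k}a_j .
\]
Descending induction over the $n$ levels, together with \eqref{eq:schwarz}, gives
\begin{equation}\label{eq:dec}
\|U\|_{B^{-1}}\le\Big(\sum_k\|Y_k\|_{1,\rho_k}^2\Big)^{1/2}\le(2n)^{Cn}\big(\|U\|_1+\|RU\|_B\big),
\end{equation}
as required.
\end{proof}

\subsection{General case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:sym} to the symmetric field of Section~\ref{sec:alg3}, for which $B=\diag(B_r,B_l)$. Let $c=(4N)^{CN}\ge1$ bound both constants in \eqref{eq:garding}. For fields of the form $(U,0)$, we obtain
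\[
c^{-1}\big(\|U\|_1+\|RU\|_{B_l}\big)\le\|U\|_{B_r^{-1}}\le c\big(\|U\|_1+\|RU\|_{B_l}\big).
\]
Fields of the form $(0,V)$ give the same bounds with $R^\top$ in place of $R$, and with $l$ and $r$ exchanged. By duality, $\|f\|_{B_l}\le c\|f\|_{-1}$ and $\|f\|_{B_r}\le c\|f\|_{-1}$. This proves the last two claims of the theorem.

By \eqref{eq:ass}, we have $\|\cD U\|_{B_l}\le c\|U\|_1$ and $\|\cD^\top V\|_{B_r}\le c\|V\|_1$. Consequently, $\|\cA U\|_{B_l}\le c^2\|U\|_{B_r^{-1}}$, and
\begin{align}
\|U\|_{B_r^{-1}}&\le c\|\cA U\|_{B_l}+2c^2\|U\|_1,\label{eq:g1}\\
\|V\|_{B_l^{-1}}&\le c\|\cA^\top V\|_{B_r}+2c^2\|V\|_1.\label{eq:g2}
\end{align}
It remains to bound $\|U\|_1$ by $\|\cA U\|_{B_l}$. Let $V$ solve $\cA^\top V=KU$. Then $\|V\|_1\le\Lambda\|U\|_1$ and $\|\cA^\top V\|_{B_r}\le c\|U\|_1$. Using \eqref{eq:g2}, we find
\[
\|U\|_1^2=\langle\cA U,V\rangle\le\|\cA U\|_{B_l}\|V\|_{B_l^{-1}}\le c^2(1+2\Lambda)\|\cA U\|_{B_l}\|U\|_1 .
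\]
Substitution into \eqref{eq:g1} gives $\|U\|_{B_r^{-1}}\le4c^4(1+\Lambda)\|\cA U\|_{B_l}$. This proves \eqref{eq:main} for any $C_N\ge4c^4$.
\end{proof}

\section{A test problem for fixed-stencil relaxations}\label{sec:test}

The norms of Theorem~\ref{thm:main} are equivalent to the diffusion energy plus a cellwise term.

\begin{proposition}\label{prop:local}
There are fields $Q^r,Q^l$ of symmetric positive semidefinite $N\times N$ matrices such that \eqref{eq:main} holds, with a larger absolute constant $C$, when $B_r$ and $B_l$ are replaced by $(K+Q^r)^{-1}$ and $(K+Q^l)^{-1}$.
\end{proposition}

\begin{proof}
Consider the decomposition \eqref{eq:dec} for the symmetric field of Section~\ref{sec:alg3}. There $Y_k=M_kU$, where $M_k$ is a product of block diagonal matrices of spectral norm at most one, and does not depend on $U$. By \eqref{eq:garding} and \eqref{eq:dec}, the form $\|U\|_1^2+\sum_k\|M_kU\|_{1,\rho_k}^2$ is equivalent to $\|U\|_{B^{-1}}^2$, with constants $(2n)^{Cn}$. By Lemma~\ref{lem:mult}(b), it is also equivalent to $\|U\|_{1,Q}^2$ for $Q=\sum_kH[M_k,\rho_k]$. Take for $Q^r$ and $Q^l$ the diagonal blocks of $Q$.
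\end{proof}

One might hope to compute such a term from the coefficients near each cell, as Partial Jacobi does. The following example rules this out.

Fix an integer $p\ge0$. Take a ring of $M=4p+4$ cells, with unit transmissibility between neighbours and $w_{x\partial}=\eta^2$, where $\eta>0$. Let
\[
\cA_\beta=\begin{bmatrix}K&\beta\\-\beta&K\end{bmatrix},\qquad\beta_x\in\{\eta,-\eta\}.
\]
All these systems satisfy \eqref{eq:ass} with $\Lambda=1$.

\begin{proposition}\label{prop:stencil}
Suppose that the symmetric positive semidefinite matrices $Q^r_x,Q^l_x$ are functions of $\eta$ and $(\beta_{x-p},\dots,\beta_{x+p})$ only. Then there is no constant $L$ such that, for all $\eta$, $\beta$ and $U$,
\[
L^{-1}\|U\|_{1,Q^r}\le\|\cA_\beta U\|_{-1,Q^l}\le L\|U\|_{1,Q^r}.
\]
\end{proposition}

\begin{proof}
Suppose that $L$ exists. For $\beta\equiv\eta$, the fields $Q^r,Q^l$ have constant values $q^r,q^l$. Testing the upper bound for the constant field $e_2$ against the constant field $e_1$ gives
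\[
\eta^2\le L^2(\eta^2+q^r_{22})(\eta^2+q^l_{11}).
\]
One of the two factors is therefore at least $\eta/L$. We assume that it is the first. The other case is identical, with $\cA_\beta^\top$ and $e_1$ in place of $\cA_\beta$ and $e_2$.

Now take $\beta=\eta$ on one half of the ring and $\beta=-\eta$ on the other. Some cell sees only the value $\eta$ in its stencil, so $\|e_2\|_{1,Q^r}^2\ge\eta/L$. On the other hand, $\cA_\beta e_2=\beta e_1+\eta^2e_2$, and $\beta$ has mean zero. On fields of mean zero, $K\ge\lambda=2-2\cos(2\pi/M)$. Hence
\[
\|\cA_\beta e_2\|_{-1,Q^l}^2\le\|\cA_\beta e_2\|_{-1}^2\le M(1+\lambda^{-1})\eta^2 .
\]
The lower bound would give $\eta/L\le L^2M(1+\lambda^{-1})\eta^2$, which fails for small $\eta$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For discrete diffusion systems controlled by one two-point matrix, uniform stability of the monolithic problem is enough for a uniformly convergent splitting into scalar problems. The zeroth-order coupling may be non-symmetric, indefinite, rough and arbitrarily large. Apart from its effect on $\Lambda$, its size enters only the set-up cost, and only logarithmically. The relaxation comes from a cellwise approximation of a Schur complement, as proposed in \cite{nuca}, but this approximation is computed by scalar solves so that it accounts for cancellation between cells.

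The result has definite limits. The constant $(2N)^{CN}$ has not been optimised, and we have not tested the scheme numerically. The set-up is analysed with exact scalar solves, and the coupling must act within cells, as it does for finite volumes or after mass lumping. Strong cross-diffusion, strong advection and a varying ratio of diffusivities still affect the rate through $\Lambda$. Whether the dependence on $N$ can be made polynomial remains open.

\end{document}
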